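# Finding a Directed Densest Subgraph in One Pass, with High Probability, Takes Θ(n log² n) Bits at Every Constant Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitrović, Pan, Qaempanah and Raeisi gave a single-pass semi-streaming $O(\log n)$-approximation for the directed densest subgraph, and Mitrović and Pan improved the ratio to $1+\varepsilon$. We determine how far the memory of such algorithms can be reduced on insertion-only streams, with no limit on running time.

For every constant $\alpha>1$, finding an $\alpha$-approximate directed densest subgraph with failure probability $1/n$ takes $\Theta(n\log^2 n)$ bits. The lower bound therefore covers deterministic algorithms. With failure probability $1/10$, the same bound holds for $\alpha\le 1.13$, and $n(\log n)^{1+\Omega(1/\alpha^2)}$ bits are necessary for every constant $\alpha$. In particular, $O(n)$ words never suffice for a constant ratio.

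For undirected graphs, we show that $O(n\log n\,(\log\log n)^4)$ bits suffice for a sufficiently large constant ratio. At such ratios the directed problem is strictly harder.

## 1 Introduction

The directed densest subgraph (DS) problem [KV99] asks for vertex sets $S,T$ of a directed graph that maximize $|E(S,T)|/\sqrt{|S||T|}$. The two sets may have very different sizes. Algorithms commonly handle this by trying $\Theta(\log n)$ values of the aspect ratio $z=\sqrt{|S|/|T|}$.

Mitrović, Pan, Qaempanah and Raeisi [MPQR25] obtained a deterministic $O(\log n)$-approximation in one pass. Their algorithm keeps $O(n)$ counters for each guess of $z$ and of the optimal density, which is $O(n\log^3 n)$ bits in total. Mitrović and Pan [MP26] then obtained a randomized $(1+\varepsilon)$-approximation in $\tilde O(n/\varepsilon^3)$ space. This matches the ratio known for undirected graphs, where $O_\varepsilon(n\log^2 n)$ bits suffice [EHW16].

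The earlier space lower bounds we know of are for undirected graphs. They are $\Omega(n/\alpha^2)$ bits for ratio $\alpha\ge2$ [BKV12], and $\Omega(n\log n)$ bits for ratios close to 1 [LNSW26]. Both allow a constant number of words per vertex. This raises the question: *must a single-pass algorithm pay separately for each aspect ratio?*

### 1.1 Our contributions

Table 1 places the results next to earlier ones. Throughout, $\delta$ is the failure probability.

| Graphs | Ratio | Bits of memory | Reference |
|---|---|---|---|
| Undirected | $1+\varepsilon$ | $O(n\log^2 n)$ | [EHW16] |
| Undirected | close to 1 | $\Omega(n\log n)$ | [LNSW26] |
| Undirected | $O(1)$ | $O(n\log n(\log\log n)^4)$, $\delta=1/n$ | Result 3 |
| Directed | $O(\log n)$ | $O(n\log^3 n)$, deterministic | [MPQR25] |
| Directed | $1+\varepsilon$ | $\tilde O(n)$ | [MP26] |
| Directed | $1+\varepsilon$ | $O(n\log^2 n)$, $\delta=1/n$ | Result 2 |
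| Directed | $\alpha$ | $\Omega(n\log^2 n)$, $\delta=1/n$ | Result 1 |
| Directed | $1.13$ | $\Omega(n\log^2 n)$, $\delta=1/10$ | Result 1 |

*Table 1: Single-pass bounds for finding an approximate DS, for constants $\varepsilon>0$ and $\alpha\ge1$.*

**Result 1** (Theorem 4.1 specialized). *Consider single-pass algorithms that output an $\alpha$-approximate directed DS.*

1. *For $\delta\le 1/n$ and $1\le\alpha\le\frac12\sqrt{\log\log n}$, they need $2^{-O(\alpha^2)}\,n\log^2 n$ bits.*
2. *For $\delta=1/10$ and $\alpha\le1.13$, they need $\Omega(n\log^2 n)$ bits.*
3. *For $\delta=1/10$ and any constant $\alpha\ge 1$, they need $\Omega_\alpha\big(n(\log n)^{1+0.64/\alpha^2}\big)$ bits.*

These bounds hold even if the optimal density is known in advance to within 1%. The hard instance places $\Theta(\log n)$ aspect ratios on the same vertices, and each one costs $\Omega(n\log n)$ bits when $\alpha$ is constant.

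**Result 2** (Theorem 5.2 rephrased). *For $\varepsilon\in(0,1]$, a single-pass algorithm finds a $(1+\varepsilon)$-approximate directed DS with $\delta=1/n$ using $O(\varepsilon^{-2}\log^2(2/\varepsilon)\cdot n\log^2 n)$ bits.*

Hence the space complexity at $\delta=1/n$ is $\Theta(n\log^2 n)$ for every constant ratio above 1. With randomization, the logarithmic factor that [MPQR25] spends on guessing the density can be saved. At a constant ratio, the factor spent on guessing $z$ cannot.

**Result 3** (Theorem 6.3 rephrased). *A single-pass algorithm finds an $O(1)$-approximate undirected DS with $\delta=1/n$ using $O(n\log n(\log\log n)^4)$ bits and exponential time.*

So for all sufficiently large constant ratios and $\delta=1/n$, the directed problem needs more memory by a factor of at least $(\log n)^{1-o(1)}$.

## 2 Preliminaries

**Notation.** Graphs are simple and have $n$ vertices, with $n$ sufficiently large. Logarithms are binary and $\Lambda=\lceil\log n\rceil$. A word is $O(\log n)$ bits. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

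**Directed densest subgraph.** In an adjacency matrix, columns are tails and rows are heads. For a nonnegative matrix $A$, let
$$\rho_A(S,T)=\frac{\mathbf 1_T^{\top}A\,\mathbf 1_S}{\sqrt{|S||T|}},\qquad \rho(A)=\max_{S,T}\rho_A(S,T)\le\|A\|.$$
A pair with an empty side has density 0. A pair is an $\alpha$-approximation if its density is at least $\rho(A)/\alpha$. In an undirected graph, the density of $S$ is $e(S)/|S|$, where $e(S)$ counts the edges inside $S$.

**Streaming.** Each edge arrives once, in an order fixed in advance. The algorithm outputs its vertex sets after the stream ends. Only memory is charged. The lower bound also gives the algorithm free random bits and its position in the stream. It concerns finding the sets, and says nothing about estimating the density.

**Concentration.** We use the Chernoff and Hoeffding bounds, the latter also for sampling without replacement, and the general Lovász Local Lemma. We also use Talagrand's inequality in the following form.

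**Lemma 2.1** (see [Mas00]). *Let $Y_e$ be independent centered variables with $|Y_e|\le b$. Let $\mathcal F$ be a finite family of index sets with $\sum_{e\in F}\mathbb E Y_e^2\le\sigma^2$ for all $F\in\mathcal F$. Put $Z=\max_{F\in\mathcal F}|\sum_{e\in F}Y_e|$. For an absolute constant $C$ and all $\tau>0$,*
$$\Pr\big[Z>C(\mathbb EZ+\sigma\sqrt\tau+b\tau)\big]\le e^{-\tau}.$$

## 3 The base construction

The stream has $h$ steps. Each step has density about $D$, and together they reach density $\sqrt h\,D$. To profit from step $j$, an algorithm must recall which heads were attached to certain blocks of tails. Those blocks are chosen only after step $j$ ends. We run this process at many *scales*, one per aspect ratio, on a common set of heads.

**Parameters.** Fix an integer $2\le h\le\frac12\log\log n$. Let $Q=2^{15}$ and $\kappa=10^{-5}/h$. Let $R$ be the least power of two that is at least $10^5h$. Let $K$ and $N$ be the largest powers of two that are at most $n^{1/(20h)}$ and $n/(4Q^h)$, respectively. Set
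$$L=\Big\lfloor\frac{\log n}{20\log R}\Big\rfloor,\qquad D=\sqrt{N/K^{h-1}}.$$
For large $n$, uniformly in $h$, we have $N=n^{1-o(1)}$, $L\ge2^{h-1}$ and $\log K\ge6/\kappa$. Also, $K$ exceeds every fixed power of $\log n$.

**Vertices.** The heads form disjoint sets $W_1,\dots,W_h$ of sizes $N_j=NQ^{h-j}$. Scale $\ell\in[L]$ has the parameter $a=a_\ell=R^\ell\le n^{1/20}$ and its own set of $a^2(QK)^{h-1}$ tails. There are at most $n/2$ heads and at most $n^{0.15+o(1)}$ tails. All other vertices are isolated. We omit $\ell$ when one scale is under discussion.

**Blocks.** At level $j$, a scale has $m_j=(QK)^{h-j}$ disjoint blocks of $a^2K^{j-1}$ tails each. Level 1 is a fixed partition of its tails. To form level $j+1$, order the level-$j$ blocks uniformly at random, keep the first $m_j/Q$, and merge them in consecutive groups of $K$.

Let $U_j$ be the union of the level-$j$ blocks, so $|U_{j+1}|=|U_j|/Q$. Let $P_j$ be the orthogonal projection onto vectors that vanish outside $U_j$ and are constant on each level-$j$ block. The ranges of the $P_j$ are nested and decreasing.

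**Slots.** Let $q=aK^{j-1}$, which is a power of two. Fix $C\subseteq\mathbb F_q$ of size $a$, and identify each level-$j$ block with $C\times\mathbb F_q$ by a fixed rule. Give each block
$$b_j=N_j/m_j=D^2K^{j-1}$$
*slots*. Label them with the $q^2$ affine functions $f:\mathbb F_q\to\mathbb F_q$, using each equally often. This is possible because $q^2\le n^{0.2}\le b_j$ and both $q^2$ and $b_j$ are powers of two. A slot labelled $f$ is adjacent to the $a$ tails $(c,f(c))$, $c\in C$, of its block. Let $E_j$ be the slot-by-tail incidence matrix.

**The stream.** Integers $L\ge L_1\ge\dots\ge L_h\ge1$ will be chosen in Section 4. The *live* scales at step 1 are $\mathcal L_1=[L_1]$. The set $\mathcal L_{j+1}$ is a uniformly random $L_{j+1}$-subset of $\mathcal L_j$.

In step $j$, each live scale draws a uniformly random bijection from $W_j$ to its $N_j$ level-$j$ slots. Each $v\in W_j$ then receives an edge from every tail adjacent to its slot. The edges of a step arrive in lexicographic order, and all choices use fresh randomness. The resulting graph is simple.

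### 3.1 Comparison to prior work

The bound of [BKV12] is a reduction from set disjointness. We instead bound the density of the *expected* input graph, given the algorithm's memory states. Studying the inputs consistent with a memory state is standard; see, for example, [CGSVV22]. The slots are the usual pairwise independent design. Thinning the live scales at random is in the spirit of the "pick a winner" problem of [AAFL96]. The ingredients specific to our problem are the nested blocks and the superposition of scales.

### 3.2 Analysis of the construction

**Lemma 3.1** (Dense pair). *Every graph in the distribution has density at least $\sqrt h\,D$.*

*Proof.* Take a scale in $\mathcal L_h$ and let $S=U_h$, so $|S|=a^2K^{h-1}$. The set $S$ is a union of $K^{h-j}$ level-$j$ blocks, which have $K^{h-j}b_j=N$ slots in total. Let $T$ contain the heads assigned to these slots, over all $j$. Then $|T|=hN$, and each vertex of $T$ has $a$ edges from $S$. The density is $a\sqrt{hN/|S|}=\sqrt h\,D$. ∎

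**Lemma 3.2** (One step). *Each tail in $U_j$ is adjacent to $D^2/a$ slots. Moreover, $\|E_j\|\le D$ and $\|E_j(I-P_j)\|\le D/\sqrt a$.*

*Proof.* A tail is adjacent to $b_j/q=D^2/a$ slots. Two distinct tails of a block share $b_j/q^2=D^2/(aq)$ slots if their first coordinates differ, and none otherwise. Therefore
$$E_j^\top E_j=D^2P_j+(D^2/a)P'_j,$$
where $P'_j$ projects onto the vectors supported on $U_j$ that sum to zero on each set $\{c\}\times\mathbb F_q$ of each block. Both norm bounds follow from $P_jP'_j=0$. ∎

Although the scales share their heads, their densities do not add up.

**Lemma 3.3** (Scales do not interact). *Let $A$ be any convex combination of adjacency matrices from the distribution. Write $A=\sum_\ell A^\ell$, where $A^\ell$ retains the columns of scale $\ell$. Then $\rho(A)\le\max_\ell\|A^\ell\|+0.01D$.*

*Proof.* The matrix $A^\ell$ has row sums at most $a_\ell$ and column sums at most $hD^2/a_\ell$. Fix nonempty $S,T$, and put $z=\sqrt{|S|/|T|}$ and $y_\ell=a_\ell/(z\sqrt hD)$. Then
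$$\rho_{A^\ell}(S,T)\le\min\{a_\ell/z,\ hD^2z/a_\ell\}=\sqrt hD\min\{y_\ell,1/y_\ell\}.$$
The $y_\ell$ form a geometric sequence of ratio $R$, so at most one lies in $(R^{-1/2},R^{1/2})$. That scale contributes at most $\|A^\ell\|$. The others contribute at most $2\sqrt hDR^{-1/2}/(1-1/R)\le0.01D$ in total. ∎

*Remark.* Lemma 3.2 gives $\|A^\ell\|\le\sqrt hD$. So the optimal density always lies between $\sqrt hD$ and $(\sqrt h+0.01)D$.

## 4 Single-pass lower bound

**Theorem 4.1.** *Let $2\le h\le\frac12\log\log n$ be an integer and let $1/n\le\delta\le1/10$. Suppose a single-pass algorithm outputs a $0.8\sqrt h$-approximate directed DS with probability at least $1-\delta$ on every stream. Then it uses at least*
$$2^{-O(h)}\cdot n\log n\cdot(\log n)^{\frac1{h-1}}\,(\log(1/\delta))^{1-\frac1{h-1}}$$
*bits, where the constant in $O(h)$ is absolute.*

Result 1 follows by taking $h=\lceil\alpha^2/0.64\rceil$.

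### 4.1 Our approach

Suppose the algorithm uses $s$ bits. By averaging, fix its random bits so that it fails with probability at most $\delta$ on our distribution.

Let $Z_j$ consist of $\mathcal L_j$ and the level-$j$ blocks of its scales. Let $\sigma_j$ be the memory state after step $j$, with $\sigma_0$ the initial state. The *transcript* is $(Z_1,\sigma_1,\dots,Z_h,\sigma_h)$, and it determines the output.

Given $Z_1,\dots,Z_j$, let $\Omega_j$ be the set of tuples of step-$j$ bijections that lead from $\sigma_{j-1}$ to $\sigma_j$. The bijections influence neither the live sets nor the blocks. This has two consequences:

- Given the whole transcript, the step-$j$ tuple is uniform on $\Omega_j$.
- Given the transcript up to $\sigma_j$, the set $\Omega_j$ is determined, while $Z_{j+1}$ is still generated from $Z_j$ as in Section 3.

Let $\bar A$ be the expected adjacency matrix given the transcript. The conditional expected density of the output is at most $\rho(\bar A)$. We show that $\rho(\bar A)\le1.04D$ with probability well above $\delta$.

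For a scale in $\mathcal L_j$, let $\bar A_j$ be the submatrix of $\bar A$ on the rows $W_j$ and that scale's columns. It is an average of row permutations of $E_j$. By Lemma 3.2,
$$\|\bar A_j\|\le D,\qquad\|\bar A_j(I-P_j)\|\le D/\sqrt a.\tag{1}$$

Call the scale *remembered* at step $j$ if its bijection has entropy less than $\log(N_j!)-\kappa N\log K$ under the uniform distribution on $\Omega_j$.

### 4.2 Analysis

**Lemma 4.2** (Few scales are remembered). *Suppose $s+\log n\le k\kappa N\log K$. Given the transcript up to $Z_j$, with probability at least $1-1/n$, at most $k$ scales are remembered at step $j$.*

*Proof.* The values of $\sigma_j$ partition the tuples into at most $2^s$ classes. Except with probability $1/n$, the class $\Omega_j$ contains at least a $2^{-s}/n$ fraction of them. Its uniform distribution then has entropy at least $L_j\log(N_j!)-s-\log n$. By subadditivity, the entropy deficits of the $L_j$ bijections sum to at most $s+\log n$. Every deficit is nonnegative, and a remembered scale has deficit above $\kappa N\log K$. ∎

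The next lemma is the main step. If a scale is not remembered, then $\bar A_j$ is small on every vector built from the next level's blocks. Let $\omega_j=\mathbf 1_{U_j}/\sqrt{|U_j|}$.

**Lemma 4.3** (Forgotten steps). *Let $j<h$. Fix the transcript up to $\sigma_j$ and a live scale that is not remembered at step $j$. With probability at least $1-2K^{-1/4}$ over its level-$(j+1)$ blocks, every vector $x$ satisfies*
$$\|\bar A_jP_{j+1}x\|\le D\Big(3\sqrt\kappa\,\|x\|+Q^{-1/2}|\langle x,\omega_{j+1}\rangle|\Big).\tag{2}$$

*Proof.* Write $m=m_j$ and $b=b_j$, so $N_j=mb$. For $v\in W_j$ and a level-$j$ block $B$, let $M(v,B)$ be the probability under $\Omega_j$ that the slot of $v$ belongs to $B$. The rows of $M$ sum to 1 and its columns sum to $b$. The matrix $M$ is fixed before the new blocks are drawn.

Put $\xi_B=\langle P_{j+1}x,\mathbf 1_B\rangle/\sqrt{|B|}$, so $\|\xi\|\le\|x\|$. The vector $P_{j+1}x$ equals $\xi_B/\sqrt{|B|}$ on $B$, and $a/\sqrt{|B|}=D/\sqrt b$. Hence
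$$\bar A_jP_{j+1}x=(D/\sqrt b)\,M\xi .$$

Let $\Gamma$ be the orthogonal projection of $\mathbb R^m$ onto vectors that are constant on each merged group and zero on discarded blocks. It has rank $m/(QK)$, and $\Gamma\xi=\xi$. Split $M=M^++M^-$, where $M^+$ retains the entries larger than $\sqrt K/m$.

**Large entries.** The entropy of the bijection is at most $\sum_v\big(H(M(v,\cdot))+\log b\big)$. Also $\log(N_j!)\ge N_j\log N_j-2N_j$. Since the scale is not remembered,
$$\sum_{v,B}M(v,B)\log\big(mM(v,B)\big)\le\kappa N_j\log K+2N_j.$$
Every summand is at least $-1/m$, and a large entry contributes at least $\frac12M(v,B)\log K$. So the entries of $M^+$ sum to at most $(2\kappa+6/\log K)N_j\le3\kappa N_j$.

The column sums $c_B$ of $M^+$ therefore lie in $[0,b]$ and have average at most $3\kappa b$. Each group is a uniformly random set of $K$ blocks. By Hoeffding's inequality, every group has average at most $4\kappa b$, except with probability $ne^{-2\kappa^2K}\le K^{-1/4}$. Cauchy–Schwarz in each row and $\Gamma\xi=\xi$ then give
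$$\|M^+\xi\|^2\le\sum_Bc_B\xi_B^2\le4\kappa b\|\xi\|^2.$$

**Small entries.** Let $J$ project $\mathbb R^m$ onto the constant vectors. Then
$$M^-\xi=M^-(I-J)\Gamma\xi+M^-J\xi.$$
We have $\|M^-\|_F^2\le N_j\sqrt K/m=b\sqrt K$. By symmetry, $\mathbb E\Gamma=\theta_1J+\theta_2(I-J)$ for some $\theta_1,\theta_2\ge0$. Taking traces gives $\theta_2\le m/((m-1)QK)\le1/K$. Thus
$$\mathbb E\|M^-(I-J)\Gamma\|_F^2=\theta_2\|M^-(I-J)\|_F^2\le b/\sqrt K.$$
By Markov's inequality, $\|M^-(I-J)\Gamma\|^2\le bK^{-1/4}\le\kappa b$, except with probability $K^{-1/4}$.

Finally, the rows of $M^-$ sum to at most 1, so
$$\|M^-J\xi\|\le\frac{\sqrt{N_j}}m\Big|\sum_B\xi_B\Big|=\sqrt b\,\frac{|\langle x,\mathbf 1_{U_{j+1}}\rangle|}{\sqrt{|U_j|}}=\sqrt{b/Q}\;|\langle x,\omega_{j+1}\rangle|.$$
Adding the three bounds proves (2). Neither exceptional event depends on $x$. ∎

Call a transcript *good* if (2) holds for every $j<h$, every scale in $\mathcal L_{j+1}$, and every $x$.

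**Lemma 4.4.** *For a good transcript, $\rho(\bar A)\le1.04D$.*

*Proof.* Fix a scale $\ell\in\mathcal L_1$ and let $t$ be its last live step. In this proof, set $P_{t+1}=0$. For $j\le t$, write
$$\bar A_jx=\bar A_j(I-P_j)x+\bar A_j(P_j-P_{j+1})x+\bar A_jP_{j+1}x.$$
The vector $\bar A^\ell x$ is the concatenation of these vectors over $j$. We bound the concatenation of each of the three terms.

- By (1), the first has norm at most $D\sqrt{h/a}\,\|x\|$.
- The projections $P_j-P_{j+1}$ are mutually orthogonal. By (1), the second has norm at most $D\|x\|$.
- The Gram matrix $\langle\omega_i,\omega_j\rangle=Q^{-|i-j|/2}$ has row sums at most 2, so $\sum_j\langle x,\omega_j\rangle^2\le2\|x\|^2$. By (2), the third has norm at most $D(3\sqrt{\kappa h}+\sqrt{2/Q})\|x\|$.

Hence $\|\bar A^\ell\|\le D(1+4\cdot10^{-5/2}+2^{-7})\le1.03D$. Lemma 3.3 completes the proof. ∎

*Proof of Theorem 4.1.* Let $\lambda=\log(1/\delta)$, and choose
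$$g=\min\{\lfloor\lambda\rfloor,\lfloor L/2^{h-1}\rfloor\},\quad r=\lfloor(L/g)^{1/(h-1)}\rfloor,\quad L_j=gr^{h-j},\quad k=\frac{gr}{100h}.$$
Then $g\ge1$, $r\ge2$ and $L_1\le L$. Assume for contradiction that $s+\log n\le k\kappa N\log K$.

**Probability of a good transcript.** Fix $j<h$ and any transcript up to $Z_j$. By Lemma 4.2, with probability at least $1-1/n$, the number $k'$ of remembered scales satisfies $k'\le k\le L_j/4$. In that case $\mathcal L_{j+1}$ avoids all of them with probability
$$\prod_{i=0}^{k'-1}\Big(1-\frac{L_j/r}{L_j-i}\Big)\ge\Big(1-\frac4{3r}\Big)^{k}\ge e^{-3k/r}=e^{-0.03g/h}.$$
If it does, Lemma 4.3 gives (2) for all its scales with probability at least $1-2LK^{-1/4}$. Multiplying over $j$, the transcript is good with probability at least $0.99e^{-0.03\lambda}\ge0.99\,\delta^{0.05}$.

**Failure on a good transcript.** By Lemma 3.1, a correct output has density at least $1.25D$. Given a good transcript, the output has expected density at most $1.04D$. By Markov's inequality, it is incorrect with probability at least $1-1.04/1.25>1/6$. The total failure probability is therefore at least $0.165\,\delta^{0.05}$. This exceeds $\delta$ when $\delta\le1/10$, a contradiction.

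**Memory.** We conclude that $s>k\kappa N\log K-\log n$. The parameters satisfy
$$N\ge2^{-O(h)}n,\qquad \log K=\Omega(h^{-1}\log n),\qquad L\ge2^{-O(h)}\log n.$$
Since $\lambda\le\log n$, we also have $g\ge2^{-O(h)}\lambda$. Substituting these bounds and $gr\ge\frac12g^{1-1/(h-1)}L^{1/(h-1)}$ proves the theorem. ∎

## 5 A matching single-pass algorithm

### 5.1 Our approach

For each guess of $z$, [MP26] drops the first edges of each vertex and samples the rest uniformly. We use one sample for all $z$, in which an edge's probability grows with its arrival rank at its endpoints. Degree-dependent probabilities also appear in entrywise matrix sparsification [BKKS21]. To reach $O(n\log n)$ stored edges, we take a union bound only over the *smaller* of $S$ and $T$.

Suppose $e=(u,v)$ is the $i_e$-th edge to leave $u$ and the $j_e$-th edge to enter $v$. For a parameter $\gamma\in(0,1)$ and a density guess $D$, let $p_e(D)$ be
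$$\min\Big\{1,\ \frac{4(i_e+j_e+D\Lambda)}{\gamma D^2}\Big\}$$
rounded up to a power of two. It is nonincreasing in $D$.

> **Algorithm 1.**
> 1. Set $D=1$ and $H=\emptyset$. Maintain all in-degrees and out-degrees.
> 2. When $e$ arrives, store $(e,i_e,j_e)$ in $H$ with probability $p_e(D)$.
> 3. Whenever $|H|>48n\Lambda/\gamma$, keep each $e\in H$ independently with probability $p_e(2D)/p_e(D)$, and double $D$. Abort if $D>2n$.
> 4. At the end, give each $e\in H$ weight $1/p_e(D)$ and return a densest pair of this weighted graph.

### 5.2 Analysis of Algorithm 1

Assume the graph has an edge, and let $\rho\ge1$ be its optimal density.

**Lemma 5.1.** *Fix $D\le2\rho$. Sample each edge independently with probability $p_e(D)$ and give it weight $1/p_e(D)$. With probability at least $1-n^{-3}$, every pair $(S,T)$ has sampled weight*
$$|E(S,T)|\pm O\big(\sqrt\gamma\log(2/\gamma)\big)\,\rho\sqrt{|S||T|}.$$

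*Proof.* By symmetry, it suffices to treat $|S|\le|T|$. Fix $S$ of size $s$ and an integer $t$ with $s\le t\le n$. Put $\mu=\rho\sqrt{st}$, $w_e=1/p_e(D)$ and $Y_e=w_e\mathbf 1[e\text{ is sampled}]-1$. Let
$$Z=\max_{|T|=t}\Big|\sum_{e\in E(S,T)}Y_e\Big|.$$
Edges with $p_e(D)=1$ have $Y_e=0$, so we ignore them. The other edges satisfy
$$|Y_e|\le w_e,\qquad\mathbb EY_e^2\le w_e,\qquad w_e\le\min\{\gamma\rho^2/i_e,\ \gamma\rho/\Lambda\}.$$

**Expectation.** For an integer $c\ge0$, consider the class of edges leaving $S$ with $2^c\le i_e<2^{c+1}$. Put $x=s2^c/\mu$. The class has at most $x\mu$ edges, each with $w_e\le w:=\gamma\mu/(xt)$. Let $d_v$ be the number of these edges entering $v$, and let $y_v$ be the sum of their $Y_e$. Put $Z_c=\max_{|T|=t}\sum_{v\in T}|y_v|$, so $Z\le\sum_cZ_c$. We bound $\mathbb EZ_c$ in three ways.

First, $\mathbb E|Y_e|\le2$ gives $\mathbb EZ_c\le2x\mu$. Second, Cauchy–Schwarz gives $\mathbb EZ_c\le\sqrt{t\cdot x\mu\cdot w}=\sqrt\gamma\,\mu$.

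Third, suppose $x\ge1$, and let $T_0$ contain the $t$ vertices with largest $d_v$. Since $|E(S,T_0)|\le\mu$,
$$\mathbb E\sum_{v\in T_0}|y_v|\le\sqrt{t\mu w}=\mu\sqrt{\gamma/x}.$$
Every other vertex has $d_v\le\mu/t$. As $w\le\mu/t$ too,
$$\sum_{v\notin T_0}\mathbb Ey_v^4\le\sum_{v\notin T_0}(w^3d_v+3w^2d_v^2)\le4w^2\cdot\frac\mu t\cdot x\mu=\frac{4\gamma^2\mu^4}{xt^3}.$$
By Hölder's inequality, these vertices contribute at most $t^{3/4}(\sum_{v\notin T_0}y_v^4)^{1/4}$ to $Z_c$. Hence $\mathbb EZ_c\le3\sqrt\gamma\,\mu x^{-1/4}$.

The value of $x$ doubles from one class to the next. Use the first bound for $x\le\sqrt\gamma$, the second for $\sqrt\gamma<x<1$, and the third for $x\ge1$. This gives $\mathbb EZ=O(\sqrt\gamma\log(2/\gamma))\mu$.

**Concentration.** Apply Lemma 2.1 with $b=\gamma\rho/\Lambda$, $\sigma^2=\mu b$ and $\tau=10s\Lambda$. Since $s\le t$, we have $b\tau\le10\gamma\mu$ and $\sigma\sqrt\tau\le\sqrt{10\gamma}\,\mu$. So $Z=O(\sqrt\gamma\log(2/\gamma))\mu$ except with probability $n^{-10s}$. A union bound over $s$, $t$ and the at most $n^s$ sets $S$ finishes the proof. ∎

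**Theorem 5.2.** *For $\varepsilon\in(0,1]$ and a suitable $\gamma$, Algorithm 1 outputs a $(1+\varepsilon)$-approximate directed DS with probability at least $1-1/n$. It uses $O(\varepsilon^{-2}\log^2(2/\varepsilon)\cdot n\log^2n)$ bits.*

*Proof.* Choose $\gamma=\Theta(\varepsilon^2/\log^2(2/\varepsilon))$ so that the error in Lemma 5.1 is at most $(\varepsilon/4)\rho\sqrt{|S||T|}$.

**Algorithm memory.** The algorithm stores $O(n\Lambda/\gamma)$ words. Enumerating pairs in the last step needs $O(n)$ further bits.

**Algorithm approximation.** For the analysis, give each edge an independent uniform $r_e\in[0,1]$. We may couple the algorithm so that $H$ always consists of the edges seen so far with $r_e\le p_e(D)$.

The $k$ largest out-degrees sum to at most $\rho\sqrt{kn}$, so the $k$-th largest is at most $\rho\sqrt{n/k}$. The sum $\sum_ei_e$ is at most the sum of the squared out-degrees, hence at most $\rho^2n\Lambda$. The same holds for $\sum_ej_e$. Also $|E|\le\rho n$.

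Let $D^*$ be the power of two in $[\rho,2\rho)$. These bounds give $\sum_ep_e(D^*)\le24n\Lambda/\gamma$. By the Chernoff bound, $D$ never exceeds $D^*$, except with probability $e^{-n}$. Apply Lemma 5.1 to each of the $O(\log n)$ guesses up to $D^*$. With probability at least $1-1/n$, the output has density at least $(1-\varepsilon/2)\rho\ge\rho/(1+\varepsilon)$. ∎

## 6 Undirected graphs need less memory

### 6.1 Our approach

Uniform sampling reduces the density to $O(\log n)$, as in [EHW16]. Threshold counters like those of [MPQR25] then handle the edges at high-degree vertices. The remaining edges form a graph of polylogarithmic degree, which we compress by merge-and-reduce. Sampling first to make merge-and-reduce shallow is an idea used in [CWXZ25]. The halving step adapts the signing argument of Bilu and Linial [BL06].

### 6.2 Analysis

**Lemma 6.1** (Halving). *Let $F$ be an edge set of maximum degree at most $\Delta\ge2$, and let $\eta>0$. Some $F'\subseteq F$ with $|F'|\le|F|/2$ satisfies, for all $S$,*
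$$|2e_{F'}(S)-e_F(S)|\le\eta\,e_F(S)+\eta^{-1}\ln(4\Delta)\,|S|.$$

*Proof.* Sign the edges independently and uniformly, and let $F'$ be the smaller sign class. The left side is the absolute sum of the signs inside $S$. By summing over components, it suffices to treat sets that are connected in $F$.

By Hoeffding's inequality and $(x+y)^2\ge4xy$, a connected set $S$ violates the bound with probability at most $2(16\Delta^2)^{-|S|}$. Assign this event the weight $x_S=(4\Delta^2)^{-|S|}$. A vertex lies in at most $\Delta^{2k}$ connected $k$-sets, so the sets containing it have total weight at most $1/3$. Therefore
$$x_S\prod_{S'\cap S\ne\emptyset}(1-x_{S'})\ge x_S(2/3)^{|S|}\ge2(16\Delta^2)^{-|S|}.$$
Disjoint sets involve disjoint signs, so the Local Lemma gives a signing with no violation. ∎

**Lemma 6.2** (Density test). *For an integer $1\le D=O(\log n)$, there is a deterministic streaming procedure that uses $O(n(\log\log n)^4)$ words, may stop early, and has two properties.*

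- *The graph it has read always has density at most $8D$.*
- *If it stops, it returns a set of density at least $D/2$ in that graph.*

*Proof.* **Algorithm description.** Let $\Delta=D\Lambda$, $r=\lfloor\log D\rfloor+1$, $\eta=1/(3r)$ and $B=\lceil\eta^{-2}\ln(4\Delta)\rceil$. A vertex becomes *high* when its degree reaches $\Delta$. Classify each edge by the state of its endpoints just before it arrives.

1. If neither endpoint is high, insert the edge into buffer $F_0$.
2. If one endpoint is high and the other, $v$, is neither high nor marked, drop the edge and increment a counter of $v$. *Mark* $v$ when this counter reaches $D$.
3. Otherwise, store the edge.

An edge in buffer $F_i$ has weight $2^i$. Whenever $|F_i|\ge Bn$, find the subset from Lemma 6.1 by exhaustive search, move it to $F_{i+1}$, and empty $F_i$. Let $w(S)$ be the total buffer weight inside $S$.

After each edge, stop if one of the following applies.

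- (a) The procedure has read $Dn$ edges. Return all vertices.
- (b) At least $2n/\Lambda$ vertices are marked. Return the marked and high vertices.
- (c) Some nonempty $S$ contains at least $D|S|$ edges of type 3. Return $S$.
- (d) Some nonempty $S$ has $w(S)\ge2D|S|$. Return $S$.

**Algorithm memory.** By (a), at most $2n/\Lambda$ vertices are high. By (b), the type 3 edges span $O(n/\Lambda)$ vertices, so by (c) there are $O(n)$ of them. At most $Dn/2^i$ edges ever enter $F_i$. So $F_i$ is halved at most $D/(2^iB)$ times, and never when $i\ge r$. By induction each buffer holds at most $2Bn$ edges. The total is $O(rBn)=O(n(\log\log n)^4)$ words, and the exhaustive searches fit in this space.

**Algorithm approximation.** The type 1 edges have maximum degree at most $\Delta$, so Lemma 6.1 applies to every buffer. Fix $S$, and let $\phi_i$ be the total weight inside $S$ that has ever entered $F_i$. Thus $\phi_0$ counts the type 1 edges in $S$. The halvings of $F_i$ change $w(S)$ by a total of at most
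$$\eta\phi_i+(D/B)\eta^{-1}\ln(4\Delta)|S|\le\eta(\phi_i+D|S|).$$
It follows that $\phi_{i+1}+D|S|\le(1+\eta)(\phi_i+D|S|)$. Summing the errors gives
$$|w(S)-\phi_0|\le\big((1+\eta)^r-1\big)(\phi_0+D|S|)\le\tfrac12(\phi_0+D|S|).$$

So rule (d) returns a set of density at least $D$, as do (a) and (c). Under (b), at least half of the returned vertices are marked, and each has $D$ edges of its own to high vertices. That set has density at least $D/2$.

While no rule applies, the three edge types have densities at most $5D$, $D$ and $D$. The last edge adds at most $1\le D$. ∎

**Theorem 6.3.** *A single-pass algorithm outputs a $544$-approximate undirected DS with probability at least $1-1/n$, using $O(n\log n(\log\log n)^4)$ bits.*

*Proof.* **Algorithm description.** Let $D_0$ be the least power of two that is at least $40\ln n$. Work in phases $i=0,1,\dots$. Phase $i$ samples arriving edges with probability $p_i=\min\{1,D_0/2^i\}$ and feeds them to a fresh density test with $D=p_i2^i$. When the test stops, save its set, clear the rest of its memory, and begin the next phase. Output the last saved set, or the endpoints of the first edge if no set was saved. Lemma 6.2 gives the memory bound.

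**Algorithm approximation.** Let $X$ be a sum of independent indicators. Markov's inequality for $e^{\pm X}$ shows that $\frac12\mathbb EX-x\le X\le2\mathbb EX+x$, except with probability $2e^{-x}$.

For the analysis, toss a coin in advance for every edge and phase index. Apply the bound with $x=D_0|S|/4$ to the sampled edges inside $S$. Do so for every nonempty $S$, every contiguous segment of the stream, and every index $i<n^2$ with $p_i<1$. The total failure probability is at most $2n^6\sum_{s\ge1}n^{-9s}\le1/n$. Phases with $p_i=1$ have no sampling error.

Outside this failure event, Lemma 6.2 shows that the segment read in phase $i$ has density at most $17\cdot2^i$. It also shows that a set saved in phase $i$ has density at least $2^i/8$. If $i$ is the last completed phase, the whole graph has density at most $17\sum_{j\le i+1}2^j\le68\cdot2^i$, giving ratio 544. If no phase is completed, the density is at most 17, and one edge has density $1/2$. ∎

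## 7 Conclusion and future work

With failure probability $1/n$, every constant ratio above 1 for finding a directed DS in one pass costs $\Theta(n\log^2n)$ bits. For large constant ratios, undirected graphs need almost a logarithmic factor less.

Three questions remain open.

1. For constant failure probability and large constant $\alpha$, the exponent of $\log n$ lies between $1+0.64/\alpha^2$ and 2. What is its value?
2. Algorithm 1 is randomized. Can a deterministic algorithm reach a constant ratio in $O(n\log^2n)$ bits?
3. Does the separation between directed and undirected graphs persist at ratio $1+\varepsilon$?

## References

- **[AAFL96]** B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. STOC 1996.
- **[BKKS21]** V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. COLT 2021.
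- **[BKV12]** B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. VLDB 2012.
- **[BL06]** Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
- **[CGSVV22]** C.-N. Chou, A. Golovnev, M. Sudan, A. Velingker, S. Velusamy. Linear space streaming lower bounds for approximating CSPs. STOC 2022.
- **[CWXZ25]** V. Cohen-Addad, D. Woodruff, S. Xie, S. Zhou. Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. Preprint, 2025.
- **[EHW16]** H. Esfandiari, M. Hajiaghayi, D. Woodruff. Applications of uniform sampling: densest subgraph and beyond. SPAA 2016.
- **[KV99]** R. Kannan, V. Vinay. Analyzing the structure of large graphs. Manuscript, 1999.
- **[LNSW26]** Y. P. Liu, H.-A. Nguyen, N. G. Singer, D. Woodruff. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814.
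- **[Mas00]** P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. Annals of Probability, 2000.
- **[MP26]** S. Mitrović, T. Pan. Sparsification framework for directed densest subgraph. arXiv:2610.00846.
- **[MPQR25]** S. Mitrović, T. Pan, M. Qaempanah, M. A. Raeisi. New parallel and streaming algorithms for directed densest subgraph. arXiv:2509.21729.
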